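# A short proof of stability and frequency safety for model predictive control of power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Zhang and Cortés on model predictive transient frequency control. For bounded forecasts that are exact at the current time, and a small enough prediction step, their controller is well defined and makes the safe frequency interval invariant at each monitored bus with soft input limits. Uniqueness of the closed-loop solution, which the original argument assumes, is needed only when a frequency starts at an endpoint of its interval. Suppose also that the injection is constant and admits an equilibrium with frequency inside the deadbands and line angles below $\pi/2$. Then solutions starting in the original estimate of the region of attraction converge exponentially, and the control switches off in finite time. Three scalar inequalities replace the convergence theory of Euler's method, Nagumo's theorem and LaSalle's principle.

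*Keywords:* Power network stability, transient frequency, model predictive control, set invariance, strict Lyapunov function.

## 1 Introduction

A frequency controller for a power network has to keep selected buses within safe limits during a disturbance without preventing the network from resynchronizing. Zhang and Cortés (2021, Theorem 4.1) show that a receding horizon controller, computed from a convex quadratic program, does both. Our purpose is to prove this theorem by more elementary means.

*Literature review:* The original proof, the only one we know, has three parts. Feasibility of the program is obtained by comparing a discrete reference trajectory with a continuous-time system. This uses the Lipschitz continuity of the controller of Zhang and Cortés (2019) and the error bound for Euler's method. Invariance then comes from Nagumo's theorem, and convergence from LaSalle's principle. The cited versions of these two results concern Lipschitz vector fields, whereas the predictive feedback can be discontinuous (Section 5). Zhang and Cortés (2020) obtain Lipschitz continuity with a different, two-layer controller. Mestres et al. (2023) discuss the regularity of optimization-based feedback in general.

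We borrow two known ideas. The first is to prove invariance from a differential inequality for the distance to the boundary, as with barrier functions (Ames et al., 2017; Konda et al., 2019). The second is the classical device of adding a position–momentum cross term to the energy. Weitenberg et al. (2018) use it for the swing equations under distributed averaging integral control.

*Statement of contribution:* We prove all five assertions of the theorem, including zero-inertia buses and hard input limits, without using any lemma of the original paper.

- Feasibility follows from a linear growth bound on the discrete recursion itself, with no continuous-time comparison system.
- Invariance follows because the first predicted frequency equals $\omega_i+T\dot\omega_i$, where $T$ is the prediction step. The first state constraint is therefore already a barrier inequality.
- Convergence follows because the deadband makes the input dissipate energy at a rate at least proportional to $\|u\|_1$. This absorbs the effect of the input on the cross term, however irregular the input is.

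The argument also yields an exponential rate and a recovery time bound independent of the cost weights. We cite two textbook facts on discontinuous differential equations. They serve only for existence of solutions, which the original assumes, and for frequencies that start at an endpoint.

## 2 Problem statement

We recall the model of Zhang and Cortés (2021). Throughout, $\|\cdot\|$ is the Euclidean norm, $D^\dagger$ is the pseudoinverse of $D$, and $\operatorname{med}$ is the median of three numbers.

The network is a connected graph with $n$ buses, $m$ lines and incidence matrix $D\in\mathbb R^{m\times n}$. The diagonal matrices $Y_b$, $M$ and $E$ collect the susceptances $b_j>0$, inertias $M_i\ge0$ and damping coefficients $E_i>0$. The angle differences $\lambda\in\operatorname{range}(D)$ and the frequencies $\omega\in\mathbb R^n$ obey
$$
\dot\lambda=D\omega,\qquad M\dot\omega=\sigma-E\omega+u,\qquad \sigma\triangleq p-D^TY_b\sin\lambda. \tag{1}
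$$
Here $p$ is the power injection, and $u_i=0$ outside a set $\mathcal I^u$ of controlled buses. Let $\omega_g$ collect the frequencies of the buses with $M_i>0$, and put $x\triangleq(\lambda,\omega_g)$.

Each $i\in\mathcal I^u$ has a deadband $Z_i=(\underline\omega_i^{\rm thr},\bar\omega_i^{\rm thr})$ containing $0$. It also has input limits $u_i^{\min}<u_i^{\max}$, which are soft if $\xi_i=1$ and hard if $\xi_i=0$. The input must vanish in the deadband, so hard limits satisfy $u_i^{\min}\le0\le u_i^{\max}$. Each bus in a monitored set $\mathcal I^\omega\subseteq\mathcal I^u$ has a safe interval $S_i=[\underline\omega_i,\bar\omega_i]$, with $\underline\omega_i<\underline\omega_i^{\rm thr}$ and $\bar\omega_i^{\rm thr}<\bar\omega_i$.

At time $t$ the controller receives a forecast $p_t^{fcst}$ of $p$ on $[t,t+\tilde t]$, where $\tilde t>0$ is fixed.

**Assumption 2.1** *(Bounded forecast, exact at the current time).* The injection $p$ is piecewise continuous, $p_t^{fcst}(t)=p(t)$, and $\|p_t^{fcst}(\tau)\|_\infty\le P$ for all $t$ and $\tau$.

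The bound $P$ is implicit in the original, which uses one sufficiently small prediction step for all times. Without it, a bus in its deadband could be predicted to leave $S_i$ in a single step of any given length, making the program infeasible.

The next assumption is used only for the convergence statements. Let $\Upsilon\triangleq(-\pi/2,\pi/2)^m$, with closure $\Upsilon_{\rm cl}$.

**Assumption 2.2** *(Constant injection and equilibrium).* The injection is a constant $p^*$, and $\omega^\infty\triangleq\sum_ip_i^*/\sum_iE_i$ lies in every $Z_i$. There is $\lambda^\infty\in\Upsilon\cap\operatorname{range}(D)$ with $D^TY_b\sin\lambda^\infty=p^*-\omega^\infty E\mathbf 1$.

The original theorem refers to this equilibrium and invokes the synchronization condition of Dörfler et al. (2013) to supply it. We need only the equilibrium itself.

The control goals are that the safe intervals be invariant and attractive, and that $(\lambda^\infty,\omega^\infty\mathbf 1)$ remain locally asymptotically stable.

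## 3 Open-loop optimal control

We first analyze the constraint responsible for stability. We then state the optimization problem and prove that it is feasible.

### 3.1 Stability constraint

The input is required to vanish in the deadband, to be nonpositive above it, and to be nonnegative below it. Equivalently,
$$
(\omega_i-a)\,u_i\le0\qquad\text{for all }a\in Z_i,\ i\in\mathcal I^u. \tag{2}
$$
Under Assumption 2.2, fix $\epsilon>0$ with $\omega^\infty\pm\epsilon\in Z_i$ for all $i\in\mathcal I^u$. Put $z\triangleq\lambda-\lambda^\infty$ and $y\triangleq\omega-\omega^\infty\mathbf 1$. We use the same energy and sublevel sets as the original:
$$
V\triangleq\tfrac12y^TMy+U(\lambda),\qquad U(\lambda)\triangleq\sum_{j=1}^mb_j\int_{\lambda_j^\infty}^{\lambda_j}(\sin s-\sin\lambda_j^\infty)\,ds,
$$
$$
\bar r\triangleq\min_{\partial\Upsilon}U,\qquad \Phi(r)\triangleq\{x\mid\lambda\in\Upsilon_{\rm cl},\ V(x)\le r\}.
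$$
Taylor's formula gives $U=\sum_jb_jz_j^2\int_0^1(1-s)\cos(\lambda_j^\infty+sz_j)\,ds$. On the compact set $\Upsilon_{\rm cl}$ these integrals are continuous and positive, and $U$ is convex. Hence there are $\mu_1,\mu_2>0$ with
$$
\mu_1\|z\|^2\le U\le\mu_2\|z\|^2,\qquad z^T\nabla U\ge U\qquad\text{on }\Upsilon_{\rm cl}. \tag{3}
$$

**Lemma 3.1** *(Exponential decay under the stability constraint).* Under Assumption 2.2, there are $C,K>0$, depending only on the network, the equilibrium and $\epsilon$, with the following property. Let $(\lambda,\omega)$ be continuous on $[0,\infty)$, with $x$ locally absolutely continuous, and let (1) and (2) hold almost everywhere for some input $u$. If $x(0)\in\Phi(r)$ with $0\le r<\bar r$, then for all $t\ge0$ one has $x(t)\in\Phi(r)$ and
$$
\|z(t)\|^2+\|y(t)\|^2\le C\,V(x(0))\exp\Big(-\frac{t}{3K}\Big). \tag{4}
$$

**Proof.** Equation (1) reads $\dot z=Dy$ and $\frac{d}{dt}(My)=-Ey-D^T\nabla U+u$. Taking $a=\omega^\infty\pm\epsilon$ in (2) gives $y_iu_i\le-\epsilon|u_i|$. Therefore
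$$
\dot V=-y^TEy+y^Tu\le-q,\qquad q\triangleq y^TEy+\epsilon\|u\|_1 .
$$
So $V\le r<\bar r$ at all times, $\lambda$ never meets $\partial\Upsilon$, and $x$ stays in $\Phi(r)$.

Let $\theta\triangleq D^\dagger z$, so that $D\theta=z$, and let $G\triangleq\theta^TMy$. Then
$$
\dot G=(D^\dagger Dy)^TMy+\theta^Tu-\theta^TEy-z^T\nabla U .
$$
Since $\theta$ is bounded on $\Upsilon_{\rm cl}$, the first two terms are at most a constant times $q$. So is the kinetic energy $V-U$. By (3) and Young's inequality, the third term is at most $U/2$ plus a constant times $q$, and the fourth is at most $-U$. Also $2|G|\le\theta^TM\theta+y^TMy$, which is at most a constant times $V$. Thus, for $K$ large enough,
$$
\dot G\le-\tfrac12V+Kq,\qquad |G|\le\tfrac12KV .
$$
The function $W\triangleq KV+G$ lies between $\frac12KV$ and $\frac32KV$, and satisfies
$$
\dot W\le-\tfrac12V\le-\frac{W}{3K}.
$$
Hence $V(x(t))\le3V(x(0))\exp(-t/(3K))$. This bounds $z$ and each $y_i$ with $M_i>0$.

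If $M_i=0$, multiply row $i$ of the dynamics by $y_i$ and use $y_iu_i\le0$. This gives $E_i|y_i|\le|[D^T\nabla U]_i|$ almost everywhere, and hence everywhere by continuity. The right side is at most a constant times $\|z\|$, which proves (4). ∎

### 3.2 Convexified finite-horizon problem

We now state the program of Zhang and Cortés (2021). Fix a step $T>0$ and let $N\triangleq\lceil\tilde t/T\rceil$. At time $t$ and state $(\lambda,\omega)$, the prediction model is, for $0\le k<N$,
$$
\begin{aligned}
&\hat\lambda(k+1)=\hat\lambda(k)+TD\hat\omega(k), &&\hat\lambda(0)=\sin\lambda,\\
&M\big(\hat\omega(k+1)-\hat\omega(k)\big)=T\big(v(k)+\hat u(k)\big),\qquad &&\hat\omega(0)=\omega,
\end{aligned}\tag{5}
$$
where $\hat u_i(k)=0$ for $i\notin\mathcal I^u$ and
$$
v(k)\triangleq\hat\sigma(k)-E\hat\omega(k),\qquad\hat\sigma(k)\triangleq p_t^{fcst}(t+kT)-D^TY_b\hat\lambda(k).
$$
Assumption 2.1 gives $\hat\sigma(0)=\sigma$.

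The *reference trajectory* is the solution of (5) under the following law. Given gains $\bar\gamma_i,\underline\gamma_i>0$ for $i\in\mathcal I^\omega$, set
$$
u_i^a\triangleq\begin{cases}
\min\Big\{0,\ \bar\gamma_i\dfrac{\bar\omega_i-\hat\omega_i}{\hat\omega_i-\bar\omega_i^{\rm thr}}-v_i\Big\}&\text{if }\hat\omega_i>\bar\omega_i^{\rm thr},\\[2mm]
\max\Big\{0,\ \underline\gamma_i\dfrac{\underline\omega_i-\hat\omega_i}{\underline\omega_i^{\rm thr}-\hat\omega_i}-v_i\Big\}&\text{if }\hat\omega_i<\underline\omega_i^{\rm thr},\\[2mm]
0&\text{otherwise.}
\end{cases}\tag{6}
$$
The reference input $\hat u_i^{\rm ref}$ is $u_i^a$ if $\xi_i=1$, and $\operatorname{med}\{u_i^{\min},u_i^a,u_i^{\max}\}$ if $\xi_i=0$. It is zero for $i\notin\mathcal I^\omega$.

Let $\kappa_i=0$ if $\xi_i=1$ and $\omega_i\in S_i$, and $\kappa_i=1$ otherwise. With weights $c_i,d_i,e_i>0$ and margins $\delta_i>0$, problem $Q_{cvx}$ minimizes
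$$
\sum_{i\in\mathcal I^u}\sum_{k=0}^{N-1}\big(c_i\hat u_i(k)^2+d_i\beta_i(k)^2\big)+\sum_{i\in\mathcal I^\omega}\sum_{k=1}^Ne_i\gamma_i(k)^2
$$
over the trajectories of (5) and the slacks $\beta,\gamma\ge0$. For $i\in\mathcal I^\omega$ and $1\le k\le N$, it imposes
$$
\underline\omega_i-\kappa_i(\gamma_i(k)-\delta_i)\le\hat\omega_i(k)\le\bar\omega_i+\kappa_i(\gamma_i(k)-\delta_i). \tag{7a}
$$
For $i\in\mathcal I^u$ and $0\le k<N$, it imposes
$$
u_i^{\min}-\xi_i\beta_i(k)\le\hat u_i(k)\le u_i^{\max}+\xi_i\beta_i(k), \tag{7b}
$$
$$
\begin{cases}
\hat\omega_i(k)\ge\bar\omega_i^{\rm thr},\ \ \hat u_i(k)\le0&\text{if }\hat\omega_i^{\rm ref}(k)\ge\bar\omega_i^{\rm thr},\\
\hat\omega_i(k)\le\underline\omega_i^{\rm thr},\ \ \hat u_i(k)\ge0&\text{if }\hat\omega_i^{\rm ref}(k)\le\underline\omega_i^{\rm thr},\\
\hat u_i(k)=0&\text{otherwise.}
\end{cases}\tag{7c}
$$

### 3.3 Feasibility of the reference trajectory

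If $M_i=0$, the reference frequency is defined implicitly by $v_i+\hat u_i^{\rm ref}=0$. Put $\pi_i(s)\triangleq\operatorname{med}\{\underline\omega_i,s/E_i,\bar\omega_i\}$. The unique solution is $\hat\omega_i=\psi_i(\hat\sigma_i)$, where
$$
\psi_i(s)\triangleq\begin{cases}
s/E_i&\text{if }i\notin\mathcal I^\omega,\\
\pi_i(s)&\text{if }i\in\mathcal I^\omega,\ \xi_i=1,\\
\operatorname{med}\{(s+u_i^{\min})/E_i,\ \pi_i(s),\ (s+u_i^{\max})/E_i\}&\text{if }i\in\mathcal I^\omega,\ \xi_i=0.
\end{cases}
$$
Indeed, in the first branch of (6), $v_i+u_i^a$ is the minimum of two numbers with the signs of $\hat\sigma_i/E_i-\hat\omega_i$ and $\bar\omega_i-\hat\omega_i$. It therefore has the sign of $\pi_i(\hat\sigma_i)-\hat\omega_i$. The same holds in the second branch by symmetry, and in the third because $\hat\omega_i$ is then interior to $S_i$. The case $\xi_i=0$ follows because taking signs commutes with the median.

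At these buses (5) leaves $\hat\omega_i(N)$ free, and we set $\hat\omega_i^{\rm ref}(N)=0$. Since $\hat\omega(0)=\omega$, the reference trajectory exists exactly when
$$
\omega_i=\psi_i(\sigma_i)\qquad\text{whenever }M_i=0. \tag{8}
$$
We call such states *consistent*. They are the states at which $Q_{cvx}$ is defined.

**Proposition 3.2** *(Uniform feasibility).* Under Assumption 2.1, for each $R>0$ there is $\bar T>0$, depending on the forecast only through $P$, such that the following holds for each $T\in(0,\bar T]$. At all times and all consistent states with $\|\omega_g\|_\infty\le R$, problem $Q_{cvx}$ has a unique optimal input. This input is bounded uniformly over these times and states.

**Proof.** We show that the reference trajectory is feasible, and drop its superscript. It satisfies (7c) and the hard input limits by construction. Large slacks satisfy the soft constraints. It remains to show that $\hat\omega_i(k)\in S_i$ when $\kappa_i=0$. For $M_i=0$ this holds because $\psi_i=\pi_i$.

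For the other buses we need a bound on the increments. The first fraction in (6) exceeds $-1$ and the second is less than $1$. So $|\hat u_i|\le|v_i|+\max\{\bar\gamma_i,\underline\gamma_i\}$ on $\mathcal I^\omega$. The functions $\psi_i$ also grow at most linearly. Hence, with $s_k\triangleq1+\|(\hat\lambda(k),\hat\omega_g(k))\|$, there is $L$ independent of $T$, $t$ and the state such that
$$
\|v(k)+\hat u(k)\|\le Ls_k,\qquad s_{k+1}\le(1+LT)s_k\qquad(0\le k<N).
$$
As $kT<\tilde t$, it follows that $\|v(k)+\hat u(k)\|\le A\triangleq L\exp(L\tilde t)(1+\sqrt m+R\sqrt n)$.

Now let $M_i>0$ and $\kappa_i=0$. Suppose $\hat\omega_i(k)\in S_i$, as is true for $k=0$. Put
$$
h\triangleq\bar\omega_i-\hat\omega_i(k)\ge0,\qquad\Delta\triangleq\bar\omega_i-\bar\omega_i^{\rm thr},\qquad w\triangleq v_i(k)+\hat u_i(k)\le A.
$$
Then
$$
w\Delta\le(A+\bar\gamma_i)h .
$$
This is clear if $h\ge\Delta$. If $h<\Delta$, then (6) gives $w(\Delta-h)\le\bar\gamma_ih$, and we add $wh\le Ah$. So for $T\le M_i\Delta/(A+\bar\gamma_i)$ the increment $Tw/M_i$ is at most $h$, that is, $\hat\omega_i(k+1)\le\bar\omega_i$. The lower bound is symmetric. Let $\bar T$ be the smallest of these finitely many limits on $T$. Feasibility follows by induction on $k$.

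The feasible triples $(\hat u,\beta,\gamma)$ thus form a nonempty polyhedron, and the cost is a positive definite quadratic form in them. So the minimizer exists and is unique. Its cost is at most that of the reference trajectory with minimal slacks, which is uniformly bounded for fixed $T$ by the estimates above. ∎

## 4 Centralized and distributed receding horizon feedback

We close the loop first with one program for the whole network, and then with one program per region.

### 4.1 Centralized control

The feedback is the first optimal input of $Q_{cvx}$:
$$
u(x,p_t^{fcst})\triangleq\hat u^*(0). \tag{9}
$$
By (5) at $k=0$, it satisfies the algebraic rows of (1) at every consistent state. After substituting (8), the closed loop is therefore an ordinary differential equation $\dot x=f(t,x)$.

Since $f$ may be discontinuous, we use Krasovskii solutions. These are the locally absolutely continuous curves for which, at almost every $t$, $\dot x(t)$ is a convex combination of limits of $f(t_j,x_j)$ along sequences $(t_j,x_j)\to(t,x(t))$. Every ordinary solution qualifies, and the two notions agree where $f$ is continuous. For $f$ bounded on $[0,\infty)\times O$ with $O$ open, two facts are standard (Filippov, 1988, §7):

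- **(F1)** A solution starts from each point of $O$, and every solution can be continued as long as it remains in a compact subset of $O$.
- **(F2)** A locally uniform limit of solutions, with values in $O$, is a solution.

**Theorem 4.1** *(Stability and frequency safety of the centralized controller).* Let Assumption 2.1 hold and let $R>0$. There is $\bar T>0$ such that, for $0<T\le\bar T$ and every consistent initial state with $\|\omega_g(0)\|_\infty\le R$, solutions of (1) under (9) exist, extend to all $t\ge0$, and satisfy the following.

(i) For $i\in\mathcal I^u$, $u_i(x(t),p_t^{fcst})=0$ whenever $\omega_i(t)\in Z_i$.

(ii) For $i\in\mathcal I^\omega$ with $\xi_i=1$, if $\omega_i(0)\in S_i$ then $\omega_i(t)\in S_i$ for all $t\ge0$. In the case where $M_i>0$ and $\omega_i(0)$ is an endpoint of $S_i$, this is asserted for at least one solution, and so for the solution when it is unique.

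Suppose also that Assumption 2.2 holds and that $x(0)\in\Phi(r)$ with $0\le r<\bar r$. Put $t_1\triangleq3K\log\max\{1,Cr/\epsilon^2\}$, with $C$ and $K$ from Lemma 3.1. Then, for any choice of the $\xi_i$:

(iii) The equilibrium $(\lambda^\infty,\omega^\infty\mathbf 1)$ is locally exponentially stable, $x(t)\in\Phi(r)$ for all $t\ge0$, and $(\lambda(t),\omega(t))$ converges to the equilibrium according to (4).

(iv) For $i\in\mathcal I^u$, $u_i(x(t),p_t^{fcst})=0$ for all $t\ge t_1$.

(v) For $i\in\mathcal I^\omega$, $\omega_i(t)\in S_i$ for all $t\ge t_1$.

**Proof.** Enlarge $R$ so that $E_iR>P+\sum_jb_j$ for all $i$, and hence $|\sigma_i|<E_iR$. Take $\bar T$ from Proposition 3.2 with $R+1$ in place of $R$. Then $f$ is defined and bounded for $\|\omega_g\|_\infty<R+1$.

We use only two constraints of $Q_{cvx}$. First, (7c) at $k=0$ says that the feedback satisfies (2), and in particular proves (i). Second, if $i\in\mathcal I^\omega$, $\xi_i=1$ and $M_i>0$, then (7a) at $k=1$ says that
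$$
\omega_i+\frac{T}{M_i}(\sigma_i-E_i\omega_i+u_i)\in S_i\qquad\text{whenever }\omega_i\in\operatorname{int}S_i. \tag{10}
$$
Both (2) and (10) are affine inequalities in $u$, imposed on open sets of states. Their coefficients, like those of (1), are continuous away from the jumps of $p$. They therefore pass to limits and convex combinations of inputs. So every solution satisfies (1), (2) and (10) almost everywhere for some input $u(t)$.

Taking $a=0$ in (2) gives $M_i\omega_i\dot\omega_i\le|\omega_i|(|\sigma_i|-E_i|\omega_i|)$, which is negative when $|\omega_i|\ge R$. Hence $\|\omega_g(t)\|_\infty\le R$ along every solution. Since $f$ is bounded, (F1) shows that solutions exist and extend to all $t\ge0$.

We turn to (ii). If $M_i=0$, then $\omega_i=\pi_i(\sigma_i)\in S_i$ by (8). If $M_i>0$, then (10) reads $\omega_i+T\dot\omega_i\in S_i$. Equivalently, the functions
$$
\exp(t/T)\,(\bar\omega_i-\omega_i(t))\qquad\text{and}\qquad\exp(t/T)\,(\omega_i(t)-\underline\omega_i)
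$$
are nondecreasing as long as both are positive. So a frequency that starts in the interior of $S_i$ never reaches an endpoint.

If $\omega_i(0)$ is an endpoint, replace it by $(1-1/j)\omega_i(0)$ for $j=1,2,\dots$. The resulting solutions keep $\omega_i$ in $S_i$ and have a common Lipschitz constant. By Arzelà–Ascoli and (F2), a subsequence converges to a solution from $x(0)$, which also keeps $\omega_i$ in $S_i$.

Finally, let Assumption 2.2 hold. Then $\omega$ is continuous by (8), so Lemma 3.1 gives the invariance of $\Phi(r)$ and the estimate (4). This applies to all initial states near the equilibrium, because $\bar r>0$ and $|\omega^\infty|<R$. Together with the upper bound on $U$ in (3), it proves (iii). For $t\ge t_1$, (4) gives $\|y(t)\|\le\epsilon$, so $\omega_i(t)\in Z_i$ for all $i\in\mathcal I^u$. Now (iv) follows from (i), and (v) follows from $Z_i\subset S_i$. ∎

**Remark 4.2** *(Relation to the original statement).* Items (i)–(v) correspond to those of Zhang and Cortés (2021, Theorem 4.1). Their argument assumes that the solution exists and is unique, both in their Lemma 3.1 and in the invariance criterion it cites (Zhang and Cortés, 2019, Lemma 4.3). With a unique solution, (ii) is their invariance statement for the closed interval. The exponential rate, the bound $t_1$, and the case $\xi_i=0$ of (v) are additional. The time $t_1$ does not depend on $T$, the forecast or the cost weights. •

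### 4.2 Distributed control

Choose induced subgraphs, called regions, such that each controlled bus lies in exactly one of them. Each region adds the current inflows on its boundary lines to its forecast, as constants. It then solves $Q_{cvx}$ on its own subgraph and applies the first optimal input. The next result recovers Zhang and Cortés (2021, Proposition 4.4).

**Proposition 4.3** *(Stability and frequency safety of the regional controller).* Theorem 4.1 holds, under the same hypotheses, for the regional controller.

**Proof.** The regional forecasts are bounded by $P+\sum_jb_j$, and $\hat\sigma_i(0)=\sigma_i$ at every bus of a region. Section 3.3 uses no other property of the forecast and does not use connectivity, so it applies to each region. The first-step constraints again give (2) and (10). The proof of Theorem 4.1 is then unchanged. ∎

## 5 Example

We show that the feedback can be discontinuous, and that the endpoint case of (ii) cannot be claimed for all solutions.

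Take one monitored bus and no lines. Let $M=E=1$, $p\equiv2$ with an exact forecast, $S=[-1,1]$ and $Z=(-\frac12,\frac12)$. Use soft input limits $\pm1$, and set $\tilde t=c=d=\bar\gamma=\underline\gamma=1$, $\delta=\frac12$ and $e=\frac19$. Let $T\le\frac12$ be small enough for Theorem 4.1 with $R=2$. At $\omega=1$, constraint (7a) is hard and forces $u\le-1$.

For $1<\omega<\frac32$, constraint (7a) is soft, with minimal slack $\gamma(k)=\max\{0,|\hat\omega(k)|-\frac12\}$. The reference stays in $[1,\omega]$, so (7c) reads $\hat\omega(k)\ge\frac12$ and $\hat u(k)\le0$. All feasible trajectories then satisfy $\hat\omega(k)\le2$.

Replace the first optimal input $u$ by zero and adjust the slacks. This preserves feasibility and raises each $\hat\omega(k)$ by at most $T|u|$. It saves at least $u^2$ in input cost, and adds at most $3eNT|u|\le|u|/2$ to the frequency penalty. Optimality gives $|u|\le\frac12$, so the feedback jumps at $\omega=1$.

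Moreover, $\dot\omega\ge\frac32-\omega$ on $(1,\frac32)$. Letting $\omega(0)$ decrease to $1$ and using (F2), we obtain a solution that starts at $1$ and leaves $S$ immediately. By (ii), another solution from the same point stays in $S$.

## 6 Conclusions

Under Assumption 2.1, a growth bound makes the predictive controller well defined for small prediction steps. Its guarantees then rest on the first step of the program. The frequency constraint is a barrier inequality, which gives invariance at monitored buses with soft input limits, with uniqueness needed only at the endpoints. Under Assumption 2.2, the deadband constraint makes an energy with one cross term decay exponentially on $\Phi(r)$ for $r<\bar r$. The analysis concerns feedback evaluated continuously in time and does not cover sample-and-hold implementations.

## References

A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 62(8):3861–3876, 2017.

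F. Dörfler, M. Chertkov, and F. Bullo. Synchronization in complex oscillator networks and smart grids. *Proceedings of the National Academy of Sciences*, 110(6):2005–2010, 2013.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

R. Konda, A. D. Ames, and S. Coogan. Characterizing safety: Minimal barrier functions from scalar comparison systems. arXiv:1908.09323, 2019.

P. Mestres, A. Allibhoy, and J. Cortés. Regularity properties of optimization-based controllers. arXiv:2311.13167, 2023.

E. Weitenberg, C. De Persis, and N. Monshizadeh. Exponential convergence under distributed averaging integral frequency control. *Automatica*, 2018. arXiv:1608.03798.

Y. Zhang and J. Cortés. Distributed transient frequency control for power networks with stability and performance guarantees. *Automatica*, 2019. arXiv:1809.05642.

Y. Zhang and J. Cortés. Distributed bilayered control for transient frequency safety and system stability in power grids. *IEEE Transactions on Control of Network Systems*, 2020. arXiv:1906.02861.

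Y. Zhang and J. Cortés. Model predictive control for transient frequency regulation of power networks. *Automatica*, 2021. arXiv:1901.07543.
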